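\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Shat}{\widehat S}
\newcommand{\shat}{\widehat\sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\td}{t^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\kl}{kl}

\title{Optimal Review of the Greenwood Index\\
in Multi-Armed Bandits with Censored Survival Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

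\begin{document}
\maketitle

\begin{abstract}
We study survival bandits in which an arm is recommended by its Kaplan--Meier estimate plus a Greenwood bonus with exploration parameter $\alpha>1$. This index can abandon the best arm, and Cui and Papanicolaou repair it with a review step that overrides some recommendations. We ask how many overrides are needed. Each suboptimal arm $k$ has an information number $I_k$ and an explicit critical value $\alpha_k$. Among policies with polylogarithmic regret, the least expected number of overrides toward that arm in $T$ rounds is asymptotic to $\ln T/I_k$ if $\alpha<\alpha_k$, is asymptotic to half of this if $\alpha=\alpha_k$, and is bounded if $\alpha>\alpha_k$. In the critical case the optimal count follows the arcsine law. One review rule attains all three rates. It also has the smallest regret coefficient of any consistent policy that follows the index in all but a vanishing fraction of rounds. An inequality between Greenwood's variance and the censored-data information shows that censoring never raises $\alpha_k$. For example, if $\alpha=1.2$ and all survival probabilities are at least $0.3$, the expected number of overrides in an infinite trial is bounded independently of the gaps.
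\end{abstract}

%% =====================================================================
\section{Introduction}\label{sec:intro}

An adaptive clinical trial assigns each new patient using the outcomes of earlier patients. When the endpoint is survival to a fixed age, the usual summaries of an arm are the Kaplan--Meier (KM) estimate and Greenwood's standard error. Adding a multiple of the second to the first gives a bandit index that investigators can read from a routine interim report.

This index is not safe by itself. A few early deaths can make both summaries zero, and the best arm may never be tried again. Cui and Papanicolaou~\cite{CP} keep the index and add a review step, which sometimes replaces the recommended arm. They prove logarithmic regret for the reviewed policy. They also count overrides in simulation, and they impose a waiting period that lowers the count.

Each override is a patient whose treatment departs from the announced rule, so we treat the number of overrides as a quantity to be minimized. There are two plausible answers. Review might be needed only to recover from bad luck at the start, in which case finitely many overrides should suffice. It might instead have to supply exploration throughout the trial. We show that both cases occur, locate the boundary between them, and determine what happens on the boundary.

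\subsection{Related work}

Lai and Robbins~\cite{LR} and Burnetas and Katehakis~\cite{BK} determine how often a consistent policy must pull a suboptimal arm. Empirical likelihood policies match these bounds in several nonparametric models~\cite{HT,Cappe}. Audibert, Munos and Szepesv\'ari~\cite{AMS} obtain a valid variance-adaptive index by adding a Bernstein term to the plug-in bonus. These results count pulls. They do not count disagreements with a prescribed index. We use the change-of-measure method of~\cite{LR}, and we borrow from~\cite{LR,Chan} the device of testing challengers against a well-sampled leader.

\paragraph{Correcting a recommender}
The closest work is~\cite{CP}, from which we take the model, the index and the idea of reviewing with completed prefixes. Its Theorem~3.4 gives $O(\ln T)$ regret when the optimal arm is unique. It has no theorem on the number of overrides. Wang and Huang~\cite{WH} study payments that induce greedy agents to explore, and prove logarithmic upper and lower bounds on the total payment. Banihashem et al.~\cite{BHSS} prove learning failures for agents whose confidence level stays fixed. Our recommender has a confidence level that grows with time, so it explores at a logarithmic rate by itself. This is what permits a threshold. To our knowledge the threshold and the critical law are new even for uncensored outcomes.

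\paragraph{Likelihood ratios for censored data}
Thomas and Grunkemeier~\cite{TG} introduced likelihood ratio intervals for a survival probability. We use the version based on the Poisson form of the hazard likelihood~\cite{Murphy}. A separate practice treats a censored sample as a binomial sample whose size is chosen to match Greenwood's variance~\cite{Rothman,DK}. We show that, at the population level, this substitution never overstates the information against a larger survival probability.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, gives the optimal number of overrides toward each arm. The coefficient of $\ln T$ jumps from $1/I_k$ to zero as $\alpha$ crosses $\alpha_k$, and it equals $1/(2I_k)$ at the jump. Above the threshold, Theorem~\ref{thm:bounded} gives a bound that involves neither the horizon nor the gaps, and it allows tied arms. Theorem~\ref{thm:compare} shows that the uncensored case has the largest threshold.

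The same review rule has an optimal regret coefficient (Theorem~\ref{thm:regret}). Thus there is no first-order trade-off between regret and overrides among policies that mostly follow the index. With the calibration used in~\cite{CP}, the earlier rule makes at least logarithmically many overrides on every instance with a unique optimum, and its regret coefficient is strictly larger (Proposition~\ref{prop:CP}). Finally, a policy that makes $o(\ln T)$ overrides on all instances has nearly linear regret (Theorem~\ref{thm:cheap}).

\subsection{Organization}
Section~\ref{sec:single} treats a single arm. Section~\ref{sec:bandit} states the bandit model, the review rule and the main theorems. Section~\ref{sec:examples} evaluates the constants in two examples, and Section~\ref{sec:conclusion} concludes. Full proofs are in the supplementary materials.

%% =====================================================================
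\section{Greenwood's variance and the likelihood ratio}\label{sec:single}

\subsection{Survival analysis preliminaries}

Fix a target age $\td>0$. A patient has an absolutely continuous lifetime $\tau$ with cumulative hazard $\Lambda$, and an independent censoring time $\tau^{\rm c}$. The record through the target age is $Z=(X,\delta)$, where $X=\min\{\tau,\tau^{\rm c},\td\}$ and $\delta=\one\{\tau\le\min(\tau^{\rm c},\td)\}$. For $0\le u\le\td$ put
\[
 G(u)=\Prob(\tau^{\rm c}\ge u),\qquad
 y(u)=\Prob(X\ge u)=e^{-\Lambda(u)}G(u),\qquad
 H(u)=\Prob(X\le u,\delta=1).
\]
Then $dH=y\,d\Lambda$. The survival probability is $\mu=e^{-\Lambda(\td)}$. Integrals without limits are over $[0,\td]$.

\begin{assumption}\textbf{(Regularity)}\label{ass:reg}
For some $p>0$ we have $y(\td)\ge p$ and $\mu\le1-p$. We then call the law $p$-regular.
\end{assumption}

Given a set of records, let $Y(u)$ be the number at risk at age $u$. In the following formulas, $Y$ runs over the risk counts at the observed failures through $\td$. The KM estimate and Greenwood variance are
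\[
 \Shat=\prod\Bigl(1-\frac1Y\Bigr),\qquad
 \shat^2=\Shat^2\sum\frac1{Y(Y-1)},
\]
with $\shat^2=0$ when $\Shat=0$. The asymptotic variance is $V=\mu^2\int d\Lambda/y$. Since $\int e^\Lambda d\Lambda=1/\mu-1$,
\begin{equation}\label{eq:Vrange}
 \mu(1-\mu)\le V\le\frac{\mu(1-\mu)}{G(\td)}\le\frac{\mu(1-\mu)}p .
\end{equation}

\begin{definition}\textbf{(Likelihood ratio and information)}
For $0<v<1$ let
\[
 L(v)=\sup_{\lambda\ge0}\Bigl\{\sum\ln\Bigl(1+\frac\lambda Y\Bigr)+\lambda\ln v\Bigr\},\qquad
 I(v)=\sup_{\theta\ge0}\Bigl\{\int\ln\Bigl(1+\frac\theta y\Bigr)dH+\theta\ln v\Bigr\}.
\]
Set $L(0)=0$, and $L(v)=\infty$ for $v\ge1$.
\end{definition}

The statistic $L(v)$ is nondecreasing in $v$. It measures the evidence against the hypothesis $\mu\ge v$. For $\mu<v<1$, the maximizer $\theta=\theta(v)>0$ in $I(v)$ solves $\int dH/(y+\theta)=-\ln v$. Hence the hazard
\begin{equation}\label{eq:tilt}
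 d\Lambda^\theta=\frac y{y+\theta}\,d\Lambda
\end{equation}
has survival probability $v$. The number $I(v)$ is the Kullback--Leibler divergence from the true record law to the record law with this hazard.

\subsection{Comparison with the binomial divergence}

Write $\kl(\mu,v)$ for the divergence between Bernoulli laws with means $\mu$ and $v$.

\begin{theorem}\textbf{(Information is at least its binomial equivalent)}\label{thm:compare}
For $\mu<v<1$,
\begin{equation}\label{eq:compare}
 I(v)\ge\frac{\mu(1-\mu)}V\,\kl(\mu,v),
\end{equation}
with equality if and only if $G$ is constant $d\Lambda$-almost everywhere. Consequently,
\begin{equation}\label{eq:alphabound}
 \frac{(v-\mu)^2}{2V I(v)}
 \le\frac{(v-\mu)^2}{2\mu(1-\mu)\kl(\mu,v)}
 \le\begin{cases}1/\{4\mu(1-\mu)\},&\mu<1/2,\\ 1,&\mu\ge1/2.\end{cases}
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
The variance is a linear functional of $1/y$, and the information is a convex one. At a fixed variance, $1/y$ is least dispersed when $G$ is constant. Section~\ref{app:compare} gives the details.
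\end{proof}

\subsection{Concentration and influence functions}

Let $L_m$ be the statistic computed from the first $m$ terms of an i.i.d.\ sequence of records.

\begin{lemma}\textbf{(Simultaneous bound over prefixes)}\label{lem:prefix}
For $x\ge1$ and $n\ge1$,
\[
 \Prob\Bigl(\max_{m\le n}L_m(\mu)\ge x+1\Bigr)\le(1+2x\ln n)e^{-x}.
\]
\end{lemma}

The proof is in Section~\ref{app:prefix}. A union bound over $m$ would cost a factor $n$. We avoid it because a threshold inflated by $\ln n$ would not give our bound for tied arms at every $\alpha>1$.

The critical case requires the fluctuations of two statistics. Fix $\mu<v<1$ and $\alpha>1$, and put $g=(v-\mu)^2/(2\alpha V)$. For a smooth function $\phi$ define
\[
 \xi_\phi(Z)=\delta\,\phi(y(X))+\int_0^X\phi'(y)\,dH .
\]
Let $\xi^{\rm G}$ and $\xi^{\rm L}$ correspond to
\begin{equation}\label{eq:phis}
 \phi^{\rm G}(z)=\frac{2gv}{(v-\mu)z}-\frac{g\mu^2}{Vz^2},\qquad
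 \phi^{\rm L}(z)=\ln\Bigl(1+\frac{\theta(v)}z\Bigr).
\end{equation}
These are the contributions of one record to $(v-\Shat)^2/(2\alpha\shat^2)$ and to $L(v)$, in the sense of Lemma~\ref{lem:expand}.

\begin{lemma}\textbf{(The two statistics fluctuate differently)}\label{lem:nondeg}
The variables $\xi^{\rm G}$ and $\xi^{\rm L}$ are bounded, with means $g$ and $I(v)$. If $g=I(v)$, then $\mathrm{Var}(\xi^{\rm G}-\xi^{\rm L})>0$.
\end{lemma}

Section~\ref{app:nondeg} proves this for every censoring law.

%% =====================================================================
\section{The survival bandit model and optimal review}\label{sec:bandit}

\subsection{Survival bandit model}

We use the catch-up reporting model of~\cite{CP}. An \emph{instance} consists of $K\ge2$ laws that satisfy Assumption~\ref{ass:reg}. The learner knows neither the laws nor $p$. One patient is enrolled per round, and each arm supplies an independent i.i.d.\ sequence of records. A patient enrolled in round $j$ is invisible until round $j+D$. From then on, all follow-up accumulated since round $j$ is visible. The delays $D$ are independent of everything else and geometric on $\{1,2,\dots\}$ with parameter $r\in(0,1)$. A record is \emph{complete} once its value $Z$ is known to the learner. This happens by round $j+\max\{D,\lceil\td\rceil\}$.

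A subscript $k$ refers to arm $k$. Put $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$, and let $\Delta_{\min}$ be the smallest positive gap. Several arms may be optimal. Let $N_k(t)$ be the number of pulls through round $t$. The regret is $\cR(T)=\sum_k\Delta_kN_k(T)$.

Every policy starts by cycling through the arms $n_{\rm init}\ge1$ times. Policies may randomize, and they do not know the horizon. Fix $\alpha>1$. After the warm start, the \emph{recommendation} for round $t+1$ is the maximizer of the Greenwood index
\begin{equation}\label{eq:index}
 U_k(t)=\Shat_k(t)+\sqrt{2\alpha\,\shat_k^2(t)\ln t},
\end{equation}
with ties broken by arm order. Both estimates use all follow-up visible at round $t$, including partial records. An arm with no visible record has index zero.

\begin{definition}\textbf{(Overrides)}
A round after the warm start is an override toward arm $k$ if arm $k$ is pulled and another arm is recommended. Let $Q_k(T)$ count these rounds through $T$, and let $Q(T)=\sum_kQ_k(T)$.
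\end{definition}

\begin{definition}\textbf{(Policy classes)}
A policy is \emph{consistent} if $\E\cR(T)=o(T^\eta)$ on every instance and for every $\eta>0$. It is \emph{polylogarithmic} if for each $p$ there is a constant $C$ such that $\E\cR(T)\le C(\ln T/\Delta_{\min})^C$ for all $T\ge3$ and all $p$-regular instances with a suboptimal arm.
\end{definition}

For a suboptimal arm define
\begin{equation}\label{eq:rates}
 I_k=I_k(\mu_*),\qquad
 g_k=\frac{\Delta_k^2}{2\alpha V_k},\qquad
 \alpha_k=\frac{\Delta_k^2}{2V_kI_k}.
\end{equation}
For an optimal arm set $I_k=g_k=0$ and $\alpha_k=1$. These numbers have a simple reading. After $n$ pulls of a suboptimal arm, its index climbs back to $\mu_*$ when $\ln t$ is about $ng_k$. A consistent policy must return to the arm by the time $\ln t$ is about $nI_k$. Since $g_k/I_k=\alpha_k/\alpha$, the index is the earlier of the two when $\alpha>\alpha_k$.

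\subsection{The review algorithm}

Let $L_k(t,v)$ be the likelihood ratio statistic of the longest completed prefix of arm $k$ at round $t$, in order of assignment. Put
\[
 f(t)=\ln t+4\ln(1+\ln t).
\]
Algorithm~\ref{alg} reviews a recommendation only when it names a most-pulled arm. It then asks whether the data leave room for another arm to reach the recommended index. The review has no tuning parameters and no waiting period.

\begin{algorithm}[ht]
\caption{Greenwood index with review of the leader}\label{alg}
\begin{algorithmic}[1]
\State Pull each arm $n_{\rm init}$ times.
\For{$t=Kn_{\rm init},Kn_{\rm init}+1,\dots$}
 \State Find the recommendation $b$ from \eqref{eq:index}.
 \State Call an arm $k\ne b$ \emph{eligible} if $L_k(t,U_b(t))<f(t)$.
 \If{$N_b(t)=\max_kN_k(t)$ and some arm is eligible}
  \State In round $t+1$, pull an eligible arm with the fewest pulls.
 \Else
  \State In round $t+1$, pull $b$.
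 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Override analysis}

We begin above the threshold.

\begin{theorem}\textbf{(Bounded review)}\label{thm:bounded}
Let $\kappa>0$. There are constants $C,c>0$, depending only on $(p,K,\alpha,r,\td,\kappa)$, such that Algorithm~\ref{alg} has the following properties on every $p$-regular instance. If $\alpha\ge\alpha_k+\kappa$, then $\E Q_k(\infty)\le C$. If this condition holds for every arm, then also
\[
 \Prob\bigl(Q(\infty)>0\bigr)\le Ce^{-c\sqrt{n_{\rm init}}}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
An override toward arm $k$ requires a level $v$ that its index has not passed and that its likelihood ratio has not rejected. Apart from a number of overrides with bounded mean, this level is close to $\mu_*$ and the estimates for arm $k$ are accurate. The two requirements then contradict $\alpha\ge\alpha_k+\kappa$. See Section~\ref{app:upper}.
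\end{proof}

\begin{remark}\label{rem:range}
The theorem always applies to optimal arms. By \eqref{eq:alphabound}, it applies to all arms whenever
\[
 \min_k\mu_k\ge\mu_0>\tfrac12\bigl(1-\sqrt{1-1/\alpha}\bigr),
\]
with $\kappa$ determined by $\alpha$ and $\mu_0$. For $\alpha=1.2$ one can take $\mu_0=0.3$. The condition does not involve the censoring laws.
\end{remark}

The main theorem covers the other two cases and shows that Algorithm~\ref{alg} cannot be improved.

\begin{theorem}\textbf{(Optimal number of overrides)}\label{thm:main}
Let arm $k$ be suboptimal, and put
\[
 \chi_k=\begin{cases}1,&\alpha<\alpha_k,\\ 1/2,&\alpha=\alpha_k,\\ 0,&\alpha>\alpha_k.\end{cases}
\]
\begin{enumerate}
\item Every polylogarithmic policy satisfies
\[
 \liminf_{T\to\infty}\frac{\E Q_k(T)}{\ln T}\ge\frac{\chi_k}{I_k}.
\]
If $\alpha\ne\alpha_k$, this holds for every consistent policy.
\item Algorithm~\ref{alg} is polylogarithmic and satisfies $\E Q_k(T)/\ln T\to\chi_k/I_k$.
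\item Suppose $\alpha=\alpha_k$. There are variables $\Xi_T\in[0,1]$, determined by the record sequence of arm $k$, with $\Prob(\Xi_T\le z)\to\frac2\pi\arcsin\sqrt z$ for $0\le z\le1$, such that every polylogarithmic policy satisfies
\[
 Q_k(T)\ge\bigl(\Xi_T-o_P(1)\bigr)\frac{\ln T}{I_k}.
\]
Equality holds for Algorithm~\ref{alg}.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
On the logarithmic time scale, the round at which the index asks for pull $n+1$ is a random walk $\Gamma_n$ with drift $g_k$. A change of measure gives a deadline for that pull, which is a random walk $B_n$ with drift $I_k$. Up to negligible errors, the pull must be an override when $\Gamma_n>B_n$, and Algorithm~\ref{alg} overrides only then. At the critical value, $\Gamma_n-B_n$ is centered and, by Lemma~\ref{lem:nondeg}, nondegenerate. The fraction of time that it is positive follows the arcsine law. Sections~\ref{app:times} and~\ref{app:main} give the proof.
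\end{proof}

\begin{remark}
Below the threshold, the index explores at rate $1/g_k$ and consistency requires rate $1/I_k$. One might expect review to supply only the difference. It has to supply all of the exploration, because the additional pulls shrink Greenwood's variance and the index stops asking for the arm.
\end{remark}

Could a policy accept larger regret on the instances below the threshold, and thereby keep review cheap everywhere? The next result shows that the loss would spread to the other instances.

\begin{theorem}\textbf{(Review cannot be cheap on all instances)}\label{thm:cheap}
Suppose a policy satisfies $\E Q(T)=o(\ln T)$ on every instance. Then $\E\cR(T)=T^{1-o(1)}$ on every instance with a unique optimal arm.
\end{theorem}

This holds for every $\alpha$ and every fixed warm start. The proof is in Section~\ref{app:rest}.

\subsection{Regret analysis}

\begin{theorem}\textbf{(Optimal regret under review)}\label{thm:regret}
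Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:regret}
 \lim_{T\to\infty}\frac{\E\cR(T)}{\ln T}
 =\sum_{k:\Delta_k>0}\max\Bigl\{\frac{2\alpha V_k}{\Delta_k},\ \frac{\Delta_k}{I_k}\Bigr\}.
\end{equation}
If a consistent policy has $\E Q(T)=o(T)$ on an instance, then its value of $\liminf\E\cR(T)/\ln T$ on that instance is at least the right side.
\end{theorem}
\begin{proof}[Proof sketch]
The algorithm returns to an arm at the earlier of the two times described after \eqref{eq:rates}. Missing the deadline violates consistency. Ignoring the index for long requires an override in almost every round. Section~\ref{app:upper} proves a finite-horizon upper bound, and Section~\ref{app:rest} proves the lower bound.
\end{proof}

Reporting delays do not enter \eqref{eq:regret}. We now compare with Algorithm~1 of~\cite{CP}, which has a calibration parameter $\gamma\ge2$. Its experiments use $\gamma=2$ and $\alpha=1.2$.

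\begin{proposition}\textbf{(Cost of the earlier review rule)}\label{prop:CP}
Suppose $\gamma\ge\alpha$ and the optimal arm is unique. For any fixed review parameters, Algorithm~1 of~\cite{CP} satisfies, for every suboptimal arm,
\[
 \liminf_{T\to\infty}\frac{\E Q_k(T)}{\ln T}
 \ge\frac{2\gamma V_k}{\mu_k^2\ln^2(\mu_*/\mu_k)}
 >\max\Bigl\{\frac1{g_k},\frac1{I_k}\Bigr\}.
\]
\end{proposition}

The proof is in Section~\ref{app:rest}. Since $N_k\ge Q_k$, the regret coefficient of that rule is strictly larger than \eqref{eq:regret}.

%% =====================================================================
\section{Numerical examples}\label{sec:examples}

The numbers in this section are evaluations of the asymptotic formulas. They are not simulation results.

\paragraph{The three-arm design}
The simulation in~\cite{CP} has exponential hazards $\lambda_k=0.12,0.15,0.162$, censoring rate $\nu=0.18$ and $\td=5$. Here
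\[
 V_k=\mu_k^2\,\frac{\lambda_k}{\lambda_k+\nu}\bigl(e^{5(\lambda_k+\nu)}-1\bigr),
\]
which gives $0.427$ and $0.425$ for the suboptimal arms. By \eqref{eq:alphabound}, all critical values are below $1.02$. Table~\ref{tab} compares the two review rules.

\begin{table}[ht]
\centering
\caption{Leading terms for the three-arm design with $\alpha=1.2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Review rule & Expected overrides & Expected regret\\
\midrule
Rule of \cite{CP}, $\gamma=2$, any fixed waiting period & at least $534\ln T$ & at least $46.2\ln T$\\
Algorithm~\ref{alg} & bounded & $23.2\ln T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A design with low survival}
Take two uncensored arms with survival probabilities $0.3$ and $0.1$. The inferior arm has $I_k=\kl(0.1,0.3)\approx0.116$ and $\alpha_k\approx1.91$. For every $\alpha<\alpha_k$, the optimal number of overrides is about $8.6\ln T$. At $\alpha=\alpha_k$ its mean is about $4.3\ln T$, and for larger $\alpha$ it is bounded.

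%% =====================================================================
\section{Conclusion}\label{sec:conclusion}

The amount of review that the Greenwood index needs is decided by one ratio per arm, $\alpha_k=\Delta_k^2/(2V_kI_k)$. If $\alpha$ exceeds this ratio, overrides toward the arm eventually stop. If $\alpha$ is below it, review must take over the exploration of that arm. At equality the work is divided according to the arcsine law. The ratio can be large only when survival is low, and censoring never increases it.

Two questions remain. The constants in Theorem~\ref{thm:bounded} have not been optimized, and their size matters for small trials. Our lower bounds also concern policies that do not know the horizon, and we have not treated designs tuned to a fixed number of patients.

%% =====================================================================
\clearpage
\setcounter{section}{0}
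\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large Supplementary Materials}\end{center}

By continuity and independence, an observed failure time is almost surely different from every other observed time and from $\td$. We work on this event throughout.

\section{Proof of the Binomial Comparison}\label{app:compare}

Put $c_0=\mu(1-\mu)/V$, $w=1/y=e^\Lambda/G$ and $w_0=e^\Lambda/c_0$. Then
\[
 \int w\,d\Lambda=V/\mu^2=\int w_0\,d\Lambda .
\]
Since $G$ is nonincreasing, there is an age $u_0$ with $w\le w_0$ before $u_0$ and $w\ge w_0$ after it. We apply the single-crossing argument of Karlin and Novikoff~\cite{KN}. For $\theta>0$, the function
\[
 F(z)=\frac{\ln(1+\theta z)}z=\int_0^\theta\frac{ds}{1+sz}
\]
is strictly convex. As $w_0$ is nondecreasing,
\begin{align*}
 \int\{F(w)-F(w_0)\}\,d\Lambda
 &\ge\int F'(w_0)(w-w_0)\,d\Lambda\\
 &=\int\{F'(w_0)-F'(w_0(u_0))\}(w-w_0)\,d\Lambda\ge0 .
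\end{align*}
The first inequality is strict unless $w=w_0$ almost everywhere. Moreover $\int F(w)\,d\Lambda=\int\ln(1+\theta/y)\,dH$. Hence $I(v)\ge I_0(v)$, where $I_0$ is defined with $y_0=c_0e^{-\Lambda}$ in place of $y$ and $y_0\,d\Lambda$ in place of $dH$.

The stationarity equation for $I_0(v)$ is $\ln\{(c_0+\theta)/(c_0\mu+\theta)\}=-\ln v$, with solution
\begin{equation}\label{eq:theta0}
 \theta=c_0\,\frac{v-\mu}{1-v}>0 .
\end{equation}
Thus $I_0'(v)=\theta/v$ and $I_0(\mu)=0$, so
\[
 I_0(v)=c_0\int_\mu^v\frac{z-\mu}{z(1-z)}\,dz=c_0\kl(\mu,v).
\]
This proves \eqref{eq:compare} and its equality case. To obtain \eqref{eq:alphabound}, bound $z(1-z)$ in the last integral by $1/4$, or by $\mu(1-\mu)$ when $\mu\ge1/2$. \qed

Together with \eqref{eq:Vrange}, the same bound gives
\begin{equation}\label{eq:Ilower}
 I_k\ge2p\Delta_k^2,\qquad g_k\ge2p\Delta_k^2/\alpha .
\end{equation}

\section{Proof of the Prefix Bound}\label{app:prefix}

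Write $h=-\ln\mu$. For $\lambda\ge0$, let $P_m(\lambda)=\prod(1+\lambda/Y)$ be computed from the first $m$ records. In the age filtration, the failure counting process has compensator $\int Y\,d\Lambda$~\cite{ABGK}. Therefore $P_m(\lambda)\exp(-\lambda\int\one\{Y>0\}\,d\Lambda)$ is the terminal value of a nonnegative exponential local martingale, and
\begin{equation}\label{eq:mean}
 \E P_m(\lambda)\le e^{\lambda h}.
\end{equation}

\paragraph{A reverse supermartingale.}
The following argument is modeled on the treatment of KM integrals by Stute and Wang~\cite{SW}. Sort the first $m$ records by decreasing $X$, and let $\delta_{(i)}$ be the failure indicator in position $i$. A failure in that position has risk count $i$. For $j\le m$ put
\[
 \Pi_j=\prod_{i\le j}\Bigl(1+\frac{\lambda\delta_{(i)}}i\Bigr),\qquad
 \Sigma_j=\sum_{s\le j}\Pi_{s-1}\prod_{s<i\le j}\Bigl(1+\frac{\lambda\delta_{(i)}}{i-1}\Bigr).
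\]
Then $\Pi_m=P_m(\lambda)$, and $\Sigma_m$ is the sum of the $m$ products obtained by deleting one record. We have $\Sigma_1=1\le\Pi_1$. If $\Sigma_{j-1}\le(j-1)\Pi_{j-1}$, then
\[
 \Sigma_j=\Sigma_{j-1}\Bigl(1+\frac{\lambda\delta_{(j)}}{j-1}\Bigr)+\Pi_{j-1}
 \le(j+\lambda\delta_{(j)})\Pi_{j-1}=j\Pi_j .
\]
Let $\mathcal F_m$ be generated by the unordered first $m$ records and all later records. By exchangeability, $\E[P_{m-1}\mid\mathcal F_m]=\Sigma_m/m\le P_m$. Thus $P_n,P_{n-1},\dots,P_1$ is a nonnegative supermartingale. Its maximal inequality and \eqref{eq:mean} give
\begin{equation}\label{eq:ville}
 \Prob\Bigl(\max_{m\le n}\{\ln P_m(\lambda)-\lambda h\}\ge x\Bigr)\le e^{-x}.
\end{equation}

\paragraph{The supremum over $\lambda$.}
The function $F_m(\lambda)=\ln P_m(\lambda)-\lambda h$ is concave, vanishes at zero, and satisfies $-h\le F_m'(\lambda)\le m/\lambda-h$. Its maximizer $\widehat\lambda$ is therefore at most $n/h$. Consider the points $(1+1/x)^j/h$, $j\ge0$, that do not exceed $n/h$. There are at most $1+2x\ln n$ of them.

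Suppose $F_m(\widehat\lambda)\ge x+1$. If $\widehat\lambda<1/h$, the derivative bound gives $F_m(1/h)\ge x$. Otherwise some grid point $\lambda$ lies in $[\widehat\lambda x/(x+1),\widehat\lambda]$, and concavity gives $F_m(\lambda)\ge x$. A union bound in \eqref{eq:ville} proves Lemma~\ref{lem:prefix}. \qed

\section{Proof of Nondegeneracy}\label{app:nondeg}

Boundedness follows from $y\ge p$. By Fubini's theorem, $\E\xi_\phi=\int\{\phi(y)+y\phi'(y)\}\,dH$. For $\phi^{\rm G}$ this equals $(g\mu^2/V)\int dH/y^2=g$. For $\phi^{\rm L}$ it equals $\int\ln(1+\theta/y)\,dH-\theta\int dH/(y+\theta)=I(v)$.

Now let $g=I(v)$ and $\phi=\phi^{\rm G}-\phi^{\rm L}$. Suppose the variance is zero, so that $\xi_\phi=0$ almost surely.

\paragraph{Reduction to constant $G$.}
Replacing each age $u$ by $\Lambda(u)$ leaves $\xi_\phi$ unchanged almost surely. We may therefore assume $\Lambda(u)=u$ on $[0,h]$, where $h=-\ln\mu$. Then $y$ is strictly decreasing. The function $w\mapsto\phi(1/w)$ has the form $c_1w-c_2w^2-\ln(1+\theta w)$. It vanishes at zero and has a negative third derivative. By Rolle's theorem, $\phi$ has at most two positive zeros.

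Put $R(u)=\int_0^u\phi'(y)\,dH$, a continuous function. Failures give $\phi(y(u))=-R(u)$ for almost every $u$, and this identity extends to all one-sided limits. Survivors give $R(h)=0$, and $R(0)=0$. Hence $y(0+)$ and $y(h-)$ are two distinct zeros of $\phi$. If censoring had positive probability in $(0,h)$, the censored records would give $R(u)=0$ at some interior point. Then $y(u+)$ would be a third zero. So $G$ equals a constant $c_0$ on $(0,h)$, and $\phi(c_0\mu)=0$.

\paragraph{The constant case.}
Now $V=\mu(1-\mu)/c_0$, $I(v)=c_0\kl(\mu,v)$, and $\theta$ is given by \eqref{eq:theta0}. Define
\[
 J(z)=\frac{(v-z)^2}{2\alpha z(1-z)}-\kl(z,v).
\]
The equation $g=I(v)$ says that $J(\mu)=0$. Substitution in \eqref{eq:phis} gives
\[
 0=\phi(c_0\mu)
 =\frac g{c_0}\Bigl\{\frac2{v-\mu}+\frac{1-2\mu}{\mu(1-\mu)}\Bigr\}
  -\ln\frac{v(1-\mu)}{\mu(1-v)}=-J'(\mu).
\]
Also $J(v)=J'(v)=0$. Therefore $J''$ has two zeros in $(\mu,v)$. But
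\[
 z(1-z)J''(z)=\frac1\alpha\Bigl\{\frac{v^2(1-z)}{z^2}+\frac{(1-v)^2z}{(1-z)^2}\Bigr\}-1
\]
is convex on $(0,1)$ and equals $1/\alpha-1<0$ at $z=v$. A convex function with two zeros to the left of $v$ is nonnegative at $v$. This contradiction proves Lemma~\ref{lem:nondeg}. \qed

\section{Estimates for Partial Records}\label{app:snap}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(p,K,\alpha,r,\td)$ and may change between occurrences.

Attach the delay $D_{k,i}$ to the $i$th patient of arm $k$. This does not change the law of the experiment. Put
\[
 d_{k,n}=\max\bigl\{n-i+1:\ 1\le i\le n,\ n-i<\max(D_{k,i},\lceil\td\rceil)\bigr\}.
\]
Summing geometric tails gives $\Prob(d_{k,n}>x)\le Ce^{-cx}$. Whenever $N_k(t)=n$, patient $i$ was enrolled at least $n-i$ rounds before $t$. Hence the first $n-d_{k,n}$ records are complete, under any policy.

A \emph{snapshot at count $n$} is obtained from the first $n$ records by omitting or truncating some of the last $d_{k,n}$. The visible data and the completed prefix are both snapshots. Let $y_n$ and $H_n$ be the empirical versions of $y$ and $H$ from the $n$ full records of arm $k$. With supremum norms, define
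\[
 e_{k,n}=\|y_n-y\|+\|H_n-H\|+\frac{d_{k,n}}{\sqrt n},\qquad
 \rho(\eps)=\sup\bigl\{n:\ n\le\eps^{-3}\text{ or }\max_ke_{k,n}>\eps\bigr\}.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} bounds the probability that either one of the norms exceeds $x$ by $2e^{-2nx^2}$. Thus, for $0<\eps\le1$,
\begin{equation}\label{eq:rho}
 \Prob(e_{k,n}>\eps)\le Ce^{-c\eps\sqrt n},\qquad
 \E\rho(\eps)\le\eps^{-3}+C\sum_nne^{-c\eps\sqrt n}\le C\eps^{-4}.
\end{equation}

When $\shat_k(t)>0$, put $\Psi_k(t,v)=(v-\Shat_k(t))_+^2/(2\alpha\shat_k^2(t))$. By \eqref{eq:index},
\begin{equation}\label{eq:clock}
 U_k(t)\ge v\ \Longrightarrow\ \ln t\ge\Psi_k(t,v),\qquad
 U_k(t)\le v\ \Longrightarrow\ \ln t\le\Psi_k(t,v).
\end{equation}

\begin{lemma}\textbf{(Accuracy beyond $\rho$)}\label{lem:acc}
There is a constant $\eps_0>0$ such that the following statements hold whenever $0<\eps\le\eta\le\eps_0$ and $n=N_k(t)>\rho(\eps)$.
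\begin{enumerate}
\item[(a)] $|\Shat_k(t)-\mu_k|+|n\shat_k^2(t)-V_k|\le C\eps$.
\item[(b)] If $k$ is a most-pulled arm, then $U_k(t)\le\mu_k+C\eps$.
\item[(c)] If $|v-\mu_*|\le\eta$, then $|\Psi_k(t,v)/n-g_k|+|L_k(t,v)/n-I_k|\le C\eta$.
\item[(d)] If $U_k(t)\le v\le\mu_k+\eta$, then $L_k(t,v)\ge(1-C\eta)\alpha\ln t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a snapshot, let $y^\sharp$ and $H^\sharp$ be its risk count and failure count divided by $n$. Then $\|y^\sharp-y_n\|\le d_{k,n}/n$, and $H_n-H^\sharp$ is a positive measure of mass at most $d_{k,n}/n$. Taking $\eps_0\le p/2$ ensures $y^\sharp\ge p/2$. If $\phi$ and $\phi'$ are bounded by a constant on $[p/2,1]$, then
\begin{equation}\label{eq:snap}
 \Bigl|\int\phi(y^\sharp)\,dH^\sharp-\int\phi(y_n)\,dH_n\Bigr|\le\frac{Cd_{k,n}}n,\qquad
 \Bigl|\int\phi(y_n)\,dH_n-\int\phi(y)\,dH\Bigr|\le Ce_{k,n}.
\end{equation}
The second bound uses integration by parts and the bounded variation of $\phi(y)$. Write
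\[
 A=\sum\frac1Y=\int\frac{dH^\sharp}{y^\sharp},\qquad
 W=\sum\frac1{Y^2}=\frac1n\int\frac{dH^\sharp}{(y^\sharp)^2}.
\]
By \eqref{eq:snap}, every snapshot satisfies
\begin{equation}\label{eq:AW}
 |A+\ln\mu_k|+|nW-V_k/\mu_k^2|\le C\eps .
\end{equation}
All risk counts are at least $np/2\ge2$ when $\eps_0$ is small, so within one snapshot
\begin{equation}\label{eq:KMNA}
 |A+\ln\Shat|+|n\shat^2/\Shat^2-nW|\le C/n .
\end{equation}
This proves (a). For (b), use $t\le Kn$ and $\sqrt{\ln(Kn)/n}\le Cn^{-1/3}\le C\eps$.

The bound on $\Psi_k$ in (c) follows from (a) and \eqref{eq:Vrange}. For $L_k$, substitute $\lambda=n\theta$:
\begin{equation}\label{eq:Lsnap}
 L_k(t,v)/n=\sup_{\theta\ge0}\Bigl\{\int\ln(1+\theta/y^\sharp)\,dH^\sharp+\theta\ln v\Bigr\}.
\end{equation}
Here $p/2\le v\le1-p/2$. The derivative in $\theta$ is at most $1/\theta+\ln v$, so the supremum can be restricted to $[0,2/p]$. The same is true for $I_k$. On this interval \eqref{eq:snap} holds uniformly, which proves (c).

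For (d), take $A$ and $W$ from the completed prefix. The inequality $\ln(1+z)\ge z-z^2/2$, which also underlies the certificate of~\cite{CP}, gives
\[
 L_k(t,v)\ge\frac{(A+\ln v)_+^2}{2W}.
\]
The first bound in \eqref{eq:snap}, applied to both snapshots, and \eqref{eq:KMNA} give $|A+\ln\Shat_k(t)|\le Cd_{k,n}/n\le C\eps/\sqrt n$. Also
\[
 \ln\frac v{\Shat_k(t)}\ge\frac{v-\Shat_k(t)}v\ge\frac{\shat_k(t)\sqrt{2\alpha\ln t}}{\mu_k+\eta}.
\]
By (a), \eqref{eq:AW} and $\ln t\ge\ln2$, it follows that $(A+\ln v)/\sqrt W\ge(1-C\eta)\sqrt{2\alpha\ln t}$. This proves (d).
\end{proof}

For a suboptimal arm $k$, take $v=\mu_*$ in \eqref{eq:phis} and define
\[
 \Gamma_n=\sum_{i\le n}\xi^{\rm G}(Z_{k,i}),\qquad B_n=\sum_{i\le n}\xi^{\rm L}(Z_{k,i}).
\]

\begin{lemma}\textbf{(Random-walk expansions)}\label{lem:expand}
Fix an instance, a suboptimal arm $k$ and a constant $C_0$. Uniformly over snapshots at count $n$ and over $|v-\mu_*|\le C_0/n$,
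\[
 \frac{(v-\Shat)_+^2}{2\alpha\shat^2}=\Gamma_n+O_P(1),\qquad L(v)=B_n+O_P(1).
\]
\end{lemma}
\begin{proof}
For smooth $\phi$, Taylor's theorem gives, on $\|y_n-y\|\le p/2$,
\begin{multline*}
 \int\phi(y_n)\,dH_n-\int\phi(y)\,dH
 =\frac1n\sum_{i\le n}\{\xi_\phi(Z_{k,i})-\E\xi_\phi\}\\
 +\int\phi'(y)(y_n-y)\,d(H_n-H)+O(\|y_n-y\|^2).
\end{multline*}
The last integral is a $V$-statistic of order two. Its kernel is bounded and has mean zero in each argument, so its second moment is $O(n^{-2})$. Both remainders are therefore $O_P(1/n)$. Since $d_{k,n}=O_P(1)$, the first bound in \eqref{eq:snap} extends the expansion to all snapshots.

By \eqref{eq:KMNA}, the first statistic divided by $n$ equals $(\mu_*e^A-1)^2/(2\alpha nW)+O_P(1/n)$. At the population values, the partial derivatives in $A$ and $nW$ are $2g_k\mu_*/\Delta_k$ and $-g_k\mu_k^2/V_k$. These are the coefficients in $\phi^{\rm G}$. A second-order Taylor bound and $\E\xi^{\rm G}=g_k$ prove the first expansion.

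Let $F_n$ be the objective in \eqref{eq:Lsnap}, and let $\theta_k=\theta_k(\mu_*)$. Then $F_n'(\theta_k)=O_P(n^{-1/2})$. On $[0,2/p]$ we have $F_n''\le-H^\sharp(\td)/(1+2/p)^2$, and $H^\sharp(\td)\to H(\td)>0$ in probability. Hence $\sup F_n=F_n(\theta_k)+O_P(1/n)$. Expanding $F_n(\theta_k)$ and using $\E\xi^{\rm L}=I_k$ proves the second expansion.
\end{proof}

\section{Upper Bounds for the Review Algorithm}\label{app:upper}

Label an optimal arm as arm $1$. Let $t_*$ be the last integer $t\ge2$ with $\max_{m\le t}L_{1,m}(\mu_*)\ge f(t)$, or zero if there is none. Note that $f(2)>2$. By Lemma~\ref{lem:prefix}, the probability that such a $t$ lies in $[2^j,2^{j+1})$ is at most $C2^{-j}j^{-2}$. Hence $\E t_*\le C$, and
\begin{equation}\label{eq:cover}
 L_1(t,v)<f(t)\qquad\text{for all }v\le\mu_*\text{ and all decision times }t>t_*.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bounded}}

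Choose $\eta\le\eps_0/2$ so that $(1-2C\eta)\alpha\ge1+\eta$, where $C$ is the constant in Lemma~\ref{lem:acc}(d). Let $\eps\le\eta$ be small in terms of $\eta$, $\kappa$ and the model constants. Write $\rho=\rho(\eps)$. Choose $t_0$ so that $f(t)\le(1+\eps)\ln t$ for $t\ge t_0$.

Suppose round $t+1$ is an override toward arm $k$, with $n=N_k(t)>\rho$, $t>t_*$ and $t\ge t_0$. Let $b$ be the recommendation and put $v=U_b(t)$. Then
\begin{equation}\label{eq:two}
 U_k(t)\le v,\qquad L_k(t,v)<(1+\eps)\ln t .
\end{equation}

\paragraph{The level is close to $\mu_*$.}
Arm $b$ is most-pulled, so $N_b(t)>\rho$ and $v\le\mu_*+C\eps$ by Lemma~\ref{lem:acc}(b). If $N_1(t)>\rho$, then $v\ge U_1(t)\ge\mu_*-C\eps$. Otherwise arm $1$ differs from $b$ and has fewer pulls than $k$, so it was not eligible. Then \eqref{eq:cover} gives $v>\mu_*$. In both cases $|v-\mu_*|\le C\eps\le\eta$.

\paragraph{The contradiction.}
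If $\Delta_k\le\eta$, then $v\le\mu_k+2\eta$. Lemma~\ref{lem:acc}(d) gives $L_k(t,v)\ge(1+\eta)\ln t$, contrary to \eqref{eq:two}.

If $\Delta_k>\eta$, then \eqref{eq:clock}, \eqref{eq:two} and Lemma~\ref{lem:acc}(c) give
\[
 n(I_k-C\eps)\le L_k(t,v)<(1+\eps)\ln t\le(1+\eps)n(g_k+C\eps).
\]
Since $g_k\le C$, this implies $I_k-g_k\le C\eps$. But \eqref{eq:Ilower} gives
\[
 I_k-g_k=I_k(\alpha-\alpha_k)/\alpha\ge2p\eta^2\kappa/\alpha,
\]
a contradiction for small $\eps$.

\paragraph{Counting.}
Each value of $N_k(t)$ precedes at most one pull of arm $k$. Hence $Q_k(\infty)\le\rho+t_*+t_0$, and \eqref{eq:rho} bounds the mean. The choices of $\eta$, $\eps$ and $t_0$ did not involve the gaps.

If $n_{\rm init}>\max\{\rho,t_0\}$, then $N_1(t)>\rho$ at every decision and the condition $t>t_*$ is not needed. When all arms satisfy the margin condition, no override occurs on this event. Summing the tail bound in \eqref{eq:rho} over $n\ge n_{\rm init}$ proves the second claim, after enlarging $C$ to cover $n_{\rm init}\le\max\{t_0,\eps^{-3}\}$. \qed

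\subsection{The number of suboptimal pulls}

Let $0<\eps\le c\Delta_{\min}^2$ with $c$ small. Put $\rho=\rho(\eps)$ and $M=\max\{\rho+1,t_*+1,n_{\rm init}\}$.

We claim that no count exceeds $M$ while all optimal arms have counts at most $\rho$. Otherwise, consider the first round $t+1$ that pulls an arm with count $M$. It comes after the warm start, and $t\ge M>t_*$. Whether or not this round is an override, the recommended arm $b$ has the maximal count $M$. So $b$ is suboptimal, and $U_b(t)<\mu_*$ by Lemma~\ref{lem:acc}(b). Arm $1$ is then eligible by \eqref{eq:cover}. The algorithm pulls an arm with count at most $\rho<M$, a contradiction.

For $t>KM$, some optimal arm therefore has more than $\rho$ pulls. The recommended index is then at least $v=\mu_*-C\eps$. Suppose a suboptimal arm $k$ is pulled in round $t+1$ with $n=N_k(t)>\rho$. If it is recommended, then $\Psi_k(t,v)\le\ln t$ by \eqref{eq:clock}. If it is not, then $L_k(t,v)<f(t)$ by monotonicity. Lemma~\ref{lem:acc}(c) now yields
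\begin{equation}\label{eq:pulls}
 N_k(T)\le\frac{f(T)}{\min\{g_k,I_k\}-C\eps}+KM+1,\qquad
 \E M\le C\eps^{-4}+n_{\rm init}.
\end{equation}
By \eqref{eq:Ilower}, the denominator is at least $p\Delta_k^2/\alpha$.

Taking $\eps=c\Delta_{\min}^2$ shows that Algorithm~\ref{alg} is polylogarithmic. It also shows that $N_k(T)/\ln T$, for $T\ge3$, is dominated by an integrable variable. Letting $T\to\infty$ and then $\eps\to0$ gives
\begin{equation}\label{eq:limsup}
 \limsup_{T\to\infty}\frac{N_k(T)}{\ln T}\le\frac1{\min\{g_k,I_k\}}
\end{equation}
almost surely, and the same bound for $\E N_k(T)/\ln T$. This is the upper bound in Theorem~\ref{thm:regret}.

\section{Deadlines for Exploration}\label{app:times}

Fix an instance and a suboptimal arm $k$. From here on, constants may also depend on the instance and the policy. For $n\ge n_{\rm init}$, let $t_n+1$ be the round of the $(n+1)$st pull of arm $k$, with $t_n=\infty$ if there is none. Let $\omega_n=1$ if this pull occurs and is an override, and $\omega_n=0$ otherwise.

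\begin{lemma}\textbf{(Pull times)}\label{lem:times}
Fix $\eta>0$. Under a consistent policy, the following statements hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] We have $t_n\ge n^4$. At all times $t\ge n^4$, the largest index is at least $\mu_*-C/n$, and every most-pulled arm has index at most $\mu_*+C/n$.
\item[(b)] We have $\ln t_n<n(I_k+\eta)$.
\item[(c)] If the policy is polylogarithmic, then $\ln t_n\le B_n+2n^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By consistency and Markov's inequality, fewer than $n$ of the first $n^4$ pulls are suboptimal with probability tending to one. Then $t_n\ge n^4$, and for large $n$ some optimal arm has more than $n^3$ pulls by round $n^4$. By \eqref{eq:rho}, $\Prob(\rho(1/n)>n^3)\to0$. Parts (a) and (b) of Lemma~\ref{lem:acc} now prove (a).

For $\theta>\theta_k$, form a new instance by giving arm $k$ the hazard \eqref{eq:tilt} on $[0,\td]$. Leave its later hazard, its censoring law and the other arms unchanged. Mark the new instance by a prime. Arm $k$ is its unique optimal arm, with some smallest gap $\Delta'>0$. The log likelihood ratio of the first $n$ patients of arm $k$, original against new, is
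\[
 \ell_n(\theta)=\sum_{i\le n}\Bigl\{\delta_i\ln\Bigl(1+\frac\theta{y(X_i)}\Bigr)
   -\int_0^{X_i}\frac\theta{y+\theta}\,d\Lambda\Bigr\}.
\]
In particular $\ell_n(\theta_k)=B_n$. The event $\{N_k(t)\le n\}$ does not depend on later patients of arm $k$. Hence, for $t>n$,
\begin{equation}\label{eq:change}
 \Prob\bigl(N_k(t)\le n,\ \ell_n(\theta)\le x\bigr)
 \le e^x\,\Prob'\bigl(N_k(t)\le n\bigr)
 \le\frac{e^x\,\E'\cR(t)}{\Delta'(t-n)}.
\end{equation}

For (b), fix $\theta$ so close to $\theta_k$ that $\E\ell_1(\theta)<I_k+\eta/2$. Take $x=n(I_k+\eta/2)$ and $t=\lfloor e^{n(I_k+\eta)}\rfloor$. Consistency makes the right side of \eqref{eq:change} tend to zero. By the law of large numbers, $\Prob(N_k(t)\le n)\to0$.

For (c), take $\theta=\theta_k+1/n$. Then $|\ell_n(\theta)-B_n|\le C$ and $\Delta'\ge c/n$. The new instance is $(p/2)$-regular for large $n$. For $2n\le t\le e^{n(I_k+1)}$, the polylogarithmic guarantee and \eqref{eq:change} give
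\[
 \Prob\bigl(N_k(t)\le n,\ B_n\le\ln t-n^{1/4}\bigr)\le Cn^Ce^{-n^{1/4}}.
\]
Take a union bound over the $O(n)$ powers of two in this range. Since $B_n/n\to I_k$, the least power of two with $\ln t\ge B_n+n^{1/4}$ lies in the range with probability tending to one. For this $t$ we obtain $N_k(t)>n$, so $\ln t_n\le B_n+n^{1/4}+\ln2$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

On the event in Lemma~\ref{lem:times}(a), a recommended pull at time $t_n$ requires $U_k(t_n)\ge\mu_*-C/n$. By \eqref{eq:clock} and Lemma~\ref{lem:expand}, every consistent policy therefore satisfies
\begin{equation}\label{eq:free}
 \Prob\bigl(\omega_n=0,\ \ln t_n<\Gamma_n-n^{1/4}\bigr)\to0 .
\end{equation}
Lemma~\ref{lem:times}(b), with $n=\lfloor\ln T/(I_k+\eta)\rfloor$ and $\eta$ arbitrary, gives
\begin{equation}\label{eq:LRbound}
 N_k(T)\ge(1-o_P(1))\,m_T,\qquad m_T=\lceil\ln T/I_k\rceil .
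\end{equation}
Also $Q_k(T)=\sum_{n_{\rm init}\le n<N_k(T)}\omega_n$.

\paragraph{The case $\alpha>\alpha_k$.}
The lower bound is trivial, and Theorem~\ref{thm:bounded} gives the upper bound.

\paragraph{The case $\alpha<\alpha_k$.}
Here $\Gamma_n/n\to g_k>I_k$. Lemma~\ref{lem:times}(b) and \eqref{eq:free} imply $\Prob(\omega_n=0)\to0$. The expected number of $n\le m_T$ with $\omega_n=0$ is thus $o(m_T)$. By \eqref{eq:LRbound}, $Q_k(T)\ge(1-o_P(1))m_T$, which implies the lower bound in expectation. For Algorithm~\ref{alg}, the matching upper bound follows from $Q_k\le N_k$ and \eqref{eq:limsup}.

\paragraph{The case $\alpha=\alpha_k$.}
By Lemma~\ref{lem:nondeg}, $\Gamma_n-B_n$ is a random walk with bounded centered increments of positive variance. The central limit theorem gives
\begin{equation}\label{eq:anti}
 \Prob\bigl(|\Gamma_n-B_n|\le3n^{1/4}\bigr)\to0 .
\end{equation}
Define
\[
 \Xi_T=\frac1{m_T}\sum_{n\le m_T}\one\{\Gamma_n>B_n\}.
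\]
The theorem of Erd\H{o}s and Kac~\cite{EK} states that, for i.i.d.\ centered increments of finite positive variance, the fraction of positive partial sums converges in law to the arcsine distribution. It applies to $\Xi_T$, and so $\E\Xi_T\to1/2$.

For a polylogarithmic policy, Lemma~\ref{lem:times}(c), \eqref{eq:free} and \eqref{eq:anti} show that
\[
 \Prob(\omega_n=0,\ \Gamma_n>B_n)\to0 .
\]
Summing over $n\le m_T$ and using \eqref{eq:LRbound} gives $Q_k(T)\ge(\Xi_T-o_P(1))m_T$. The variable $(\Xi_T-Q_k(T)/m_T)_+$ is bounded, so its mean tends to zero. This proves the lower bounds in parts 1 and 3.

Now consider Algorithm~\ref{alg}, and suppose $\omega_n=1$. The recommended arm $b$ is most-pulled. On the event in Lemma~\ref{lem:times}(a), the level $v=U_b(t_n)$ is thus within $C/n$ of $\mu_*$. We have $U_k(t_n)\le v$ and $L_k(t_n,v)<f(t_n)$. By \eqref{eq:clock} and Lemma~\ref{lem:expand},
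\[
 \ln t_n\le\Gamma_n+O_P(1),\qquad
 B_n\le f(t_n)+O_P(1)\le\Gamma_n+O_P(\ln n).
\]
Together with \eqref{eq:anti}, this gives $\Prob(\omega_n=1,\ \Gamma_n\le B_n)\to0$. By \eqref{eq:limsup}, $N_k(T)\le(1+o_P(1))m_T$. Hence $Q_k(T)=(\Xi_T+o_P(1))m_T$. The domination noted after \eqref{eq:pulls} yields $\E Q_k(T)/m_T\to1/2$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{The Remaining Lower Bounds}\label{app:rest}

\subsection{The lower bound in Theorem~\ref{thm:regret}}

In view of \eqref{eq:LRbound}, it suffices to show that, for each $\eta\in(0,1)$, the event
\[
 \mathcal E_T=\{N_k(T)\le(1-\eta)\ln T/g_k\}
\]
has probability tending to zero. Fix a small $\eps$. With probability tending to one, $N_k(\lceil T/2\rceil)>\rho(\eps)$ and $\sqrt T>\rho(\eps)$. Suppose $\mathcal E_T$ also holds. For $T/2\le t<T$, Lemma~\ref{lem:acc}(a) gives
\[
 U_k(t)\ge\mu_k-C\eps+\sqrt{\frac{2\alpha(V_k-C\eps)g_k\ln(T/2)}{(1-\eta)\ln T}} .
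\]
As $T\to\infty$ and $\eps\to0$, the right side tends to $\mu_k+\Delta_k/\sqrt{1-\eta}>\mu_*$. Any arm with at least $\sqrt T$ pulls has index at most $\mu_*+C\eps+o(1)$. So, for small $\eps$ and large $T$, every pull of such an arm in this period is an override. At most $K\lceil\sqrt T\rceil$ rounds pull an arm with a smaller count. Therefore $Q(T)\ge T/4$. This has probability $o(1)$ because $\E Q(T)=o(T)$. \qed

\subsection{Proof of Theorem~\ref{thm:cheap}}

Let arm $1$ be the unique optimal arm of a $p$-regular instance.

\paragraph{Keeping another index positive.}
Let $s_n$ count the records with $X=\td$ among the first $\max\{1,n-d_{2,n}\}$ records of arm $2$. Almost surely $s_n/n\to y_2(\td)>0$. With positive probability the first record has $X=\td$, and then $s_n\ge1$ for all $n$. Hence there is $v>0$ such that $\mathcal E=\{\inf_ns_n/n\ge v\}$ has positive probability.

The risk counts at failures are distinct integers in $(Y(\td),n]$, so every snapshot at count $n$ has $\Shat\ge Y(\td)/n$. On $\mathcal E$ we therefore have $U_2(t)\ge v$ once the first record of arm $2$ is complete.

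\paragraph{Making the optimal arm look poor.}
Multiply the hazard of arm $1$ on $[0,\td]$ by a large constant $m$, and mark the new instance by a prime. Then $\mu_1'=\mu_1^m\le v/4$, and $V_1'\le\mu_1^m/p$ by \eqref{eq:Vrange}. The event $\mathcal E$ concerns only arm $2$, so $\Prob'(\mathcal E)=\Prob(\mathcal E)$.

Apply Lemma~\ref{lem:acc}(a) to the new instance. Beyond an almost surely finite count, $\Shat_1(t)\le v/2$ and $N_1(t)\shat_1^2(t)\le2V_1'$. On $\mathcal E$, a recommendation of arm $1$ at a late time $t\le T$ then requires $N_1(t)\le16\alpha V_1'v^{-2}\ln T$. Thus, on $\mathcal E$,
\[
 N_1(T)\le16\alpha V_1'v^{-2}\ln T+Q(T)+O_{P'}(1).
\]
Put $n_T=\lceil17\alpha V_1'v^{-2}\ln T\rceil$. Since $\E'Q(T)=o(\ln T)$, we get $\Prob'(N_1(T)\le n_T)\ge\Prob(\mathcal E)/2$ for large $T$.

The likelihood ratio of one patient of arm $1$, new against original, is $m^\delta e^{-(m-1)\Lambda_1(X)}\le m$. Therefore
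\[
 \E\cR(T)\ge\Delta_{\min}(T-n_T)\,m^{-n_T}\,\Prob(\mathcal E)/2 ,
\]
and
\[
 \liminf_{T\to\infty}\frac{\ln\E\cR(T)}{\ln T}\ge1-\frac{17\alpha\,\mu_1^m\ln m}{pv^2}.
\]
Letting $m\to\infty$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:CP}}

We first recall the rule. For a completed prefix of length $m$ with sums $A$ and $W>0$, the certificate of~\cite{CP} is $\exp(-[A-a]_+)$. Its radius $a$ is the infimum of $\lambda_lW/2+x_l/\lambda_l$ over a grid, where $x_l\ge x_0=\gamma\ln t+\ln(2K)$ and $\lambda_0=\sqrt{mx_0}$. Hence
\begin{equation}\label{eq:radius}
 \sqrt{2\gamma W\ln t}\le a\le(mW/2+1)\sqrt{x_0/m}.
\end{equation}
The arm with the largest certificate replaces the recommendation $b$ when two conditions hold. Its certificate must exceed $U_b(t)+c_{\rm r}\ln t/N_b(t)$, and it must not have been pulled in the last $L_{\rm r}$ rounds. Here $c_{\rm r}$ and $L_{\rm r}$ are fixed.

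By \cite[Theorem~3.4]{CP}, this policy has $O(\ln T)$ expected regret on every instance with a unique optimal arm. The proofs of Lemma~\ref{lem:times}(a) and (b) use regret bounds only on the given instance and on instances with a unique optimum. So \eqref{eq:free} and \eqref{eq:LRbound} hold for this policy.

Put $\beta_k=\mu_k^2\ln^2(\mu_*/\mu_k)/(2\gamma V_k)$. Since $\mu_k\ln(\mu_*/\mu_k)<\Delta_k$ and $\gamma\ge\alpha$, we have $\beta_k<g_k$. Using $\ln(1+z)\ge z-z^2/2$ in the definition of $I_k$ gives $I_k\ge\gamma\beta_k>\beta_k$. This proves the strict inequality in the proposition.

Fix $\beta\in(\beta_k,g_k)$ and let $s=\lceil e^{n\beta}\rceil$. With probability tending to one, fewer than $\sqrt s$ of the first $2s$ pulls are suboptimal. For $s\le t<2s$, the optimal arm then has at least $s/2$ pulls. By \eqref{eq:AW}, \eqref{eq:radius} and Lemma~\ref{lem:acc}(a), its certificate and its index plus allowance are both $\mu_*+o_P(1)$, uniformly over this period.

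Suppose also that $N_k(2s)\le n$. By \eqref{eq:LRbound}, $N_k(s)\to\infty$ in probability. Throughout the period, \eqref{eq:AW} and \eqref{eq:radius} then give, for arm $k$,
\[
 A=-\ln\mu_k+o_P(1),\qquad
 a\ge\sqrt{\beta/\beta_k}\,\ln(\mu_*/\mu_k)-o_P(1).
\]
Outside an event of vanishing probability, its certificate thus exceeds $\mu_*$ by a fixed amount. The arm with the largest certificate is then suboptimal, and it passes the first condition whenever the optimal arm is recommended. So the optimal arm is pulled only within $L_{\rm r}$ rounds after a suboptimal pull. This forces $s\le(L_{\rm r}+1)\sqrt s$, which is false for large $n$.

It follows that $\Prob(t_n<2s)\to1$. Since $\Gamma_n/n\to g_k>\beta$, \eqref{eq:free} gives $\Prob(\omega_n=1)\to1$. Summing over $n$ as in Section~\ref{app:main} yields $Q_k(T)\ge(1-o_P(1))\ln T/\beta$. Letting $\beta\downarrow\beta_k$ completes the proof. \qed

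\end{document}
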